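# Computing the Zbar Estimator for Heterogeneous Supports: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Zbar estimator of Behdin, Loewinger, Kishida, Parmigiani and Mazumder, which fits $K$ sparse regressions and penalizes disagreement among their supports with weight $\delta$. We ask how much computational difficulty this coupling causes by itself. To isolate it we take orthonormal designs, for which each task alone is solved by sorting. Let $h$ be the support heterogeneity per task of an optimal solution. We give a polynomial-time algorithm whose expected optimality gap is at most $\delta K(\sqrt{h/\pi}+O(h^{1/4}))$, and we prove that improving the constant $1/\sqrt\pi$ is NP-hard. The algorithm uses a new correlated rounding of fixed-size sets, which preserves distances up to an additive square-root term. In a Gaussian model, our relaxation recovers regular supports down to the information-theoretic limit. Coordinate descent and swap search can need $K$ times as many samples.

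## 1 Introduction

In multi-task regression we observe designs $\mathbb X_k\in\mathbb R^{n_k\times p}$ and outcomes $\mathbf y_k\in\mathbb R^{n_k}$ for $k\in[K]$. Related tasks often use similar features with very different coefficients. For this situation, Behdin et al. (2022) proposed the estimator

$$
\min_{\mathbb B,Z}\ \sum_{k=1}^K\frac1{n_k}\|\mathbf y_k-\mathbb X_k\beta_k\|_2^2+\alpha\|\mathbb B\|_F^2+\delta H(Z),\qquad H(Z)=\sum_{k=1}^K\|z_k-\bar z\|_2^2. \tag{1}
$$

Here $z_k\in\{0,1\}^p$ has at most $s$ ones, $\beta_{kj}=0$ whenever $z_{kj}=0$, and $\bar z$ is the average of the $z_k$. They call $H$ the Zbar penalty.

Problem (1) contains best subset selection, so it is hard for general designs. That fact tells us nothing about the new penalty. With orthonormal designs, both $\delta=0$ and $\delta=\infty$ are solved by sorting. How accurately can the estimator be computed in between? This case also matters for other designs, because it is the proximal step for updating all tasks at once.

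### 1.1 Sparse Multi-task Learning

Behdin et al. give an exact outer approximation solver and heuristics that update one task at a time. They show that their statistical guarantees degrade with the optimality gap $\tau$, but they do not determine which gaps are attainable in polynomial time. They also remark that the convex relaxation of Zbar has not been studied.

Bertsimas et al. (2021) constrain support differences along a graph by mixed-integer programming. Li and Li (2026) apply pairwise fusion to coefficient values. Kolar et al. (2011) compare multi-task penalties in the normal means model, which is the statistical form of the orthonormal case.

### 1.2 Correlated Rounding and Hardness of Approximation

The closest algorithms round several fractional vectors to sets of size $s$, increasing pairwise distances by at most a factor called the stretch. Kleinberg and Tardos (2002) obtain stretch $2$ for $s=1$. For general $s$, Chen et al. (2017) obtain $O(\log p)$ and Naor et al. (2026) obtain $O(\log s)$. As we recall, a constant was announced in 2026 by Anari, Haqi and Ma. Any constant stretch above one gives a bound on the gap in (1) that is linear in the heterogeneity.

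Our rounding has stretch tending to one at large distances, at the price of an additive constant and nearly, rather than exactly, correct marginals. It is an order sampling scheme in the sense of Rosén (1997), run with shared random numbers.

Square-root hardness gaps are known for discrepancy (Charikar et al., 2011) and multi-coverage (Barman et al., 2021). Guruswami et al. (2016) obtain Gaussian hardness constants by combining Label Cover with a central limit theorem, and our reduction uses that general idea.

### 1.3 Outline of the approach and contributions

We relax Zbar to its convex envelope and round the solution by giving each feature two random votes. Our contributions are the following.

**(1)** We show that this rounding maps vectors at $\ell_1$ distance $d$ to sets at expected distance at most $d+\sqrt{2d/\pi}+O(1+d^{1/4})$, in every dimension.

**(2)** We deduce the gap $\delta K(\sqrt{h/\pi}+O(h^{1/4}))$ for orthonormal designs, with an extension to restricted isometries.

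**(3)** We prove a matching NP-hardness result, including the constant.

**(4)** We show in a Gaussian model that the relaxation pools weak signals that one-task updates never find.

## 2 Methods

**Notation.** We identify sets with their indicator vectors, and write $\triangle$ for symmetric difference. The letter $C$ denotes universal constants. We assume $\delta>0$ and $1\le s\le p$. Let $\mathcal P$ be the set of matrices in $[0,1]^{p\times K}$ with column sums at most $s$. We call its binary elements *feasible*. The heterogeneity per task is $h(Z)=H(Z)/K\le s$.

### 2.1 Proposed Relaxation

Suppose $\mathbb X_k^T\mathbb X_k=n_kI$, and put $w_{kj}=(\mathbb X_k^T\mathbf y_k/n_k)_j^2/(1+\alpha)$. Minimizing over $\mathbb B$ reduces (1), up to an additive constant, to

$$
\min_{Z\text{ feasible}}\ \Phi(Z):=-\langle W,Z\rangle+\delta H(Z). \tag{2}
$$

Every nonnegative $W$ arises in this way, so we treat $W$ as the input.

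A feature used by $m$ tasks contributes $m(K-m)/K$ to $H$. Hence, on binary matrices, $H$ equals

$$
H_1(Z)=\frac1K\sum_{k<l}\|z_k-z_l\|_1 .
$$

The function $H_1$ is convex and $1$-Lipschitz in the entrywise $\ell_1$ norm. If each $U_j$ is uniform on $(0,1)$, with any joint law, then

$$
H_1(Z)=\mathbb E\,H(\tilde Z),\qquad \tilde z_{kj}=\mathbb 1(U_j\le z_{kj}). \tag{3}
$$

Thus $H_1$ is the Lovász extension of Zbar, and is its convex envelope on the cube (Lovász, 1983; Bach, 2011). We use the linear program

$$
\mathrm{LP}(\delta)=\min_{Z\in\mathcal P}\ -\langle W,Z\rangle+\delta H_1(Z).
$$

**Remark 1.** Keeping the quadratic $H$ on $\mathcal P$, as in the relaxation discussed by Behdin et al., can lose a term linear in $s$. Take $K=2$ and $p=2s$. Let $w_{kj}=\delta$ on the $k$th half of the features, and $w_{kj}=0$ elsewhere. Then
$$\langle W,Z\rangle\le\delta\sum_j\max(z_{1j},z_{2j})\le\delta s+\delta H_1(Z).$$
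So $\mathrm{LP}(\delta)=-\delta s$, attained by any common support of size $s$. The quadratic relaxation reaches $-5\delta s/4$ by giving each task the value $3/4$ on its own half and $1/4$ on the other.

### 2.2 Proposed Algorithm

**Two-vote rounding.** Draw independent uniform variables $U_{j1},U_{j2},T_j$ on $(0,1)$ for $j\in[p]$. Let $x\in[0,1]^p$ have integer sum $m$. Feature $j$ receives $\nu_j=\mathbb 1(U_{j1}\le x_j)+\mathbb 1(U_{j2}\le x_j)$ votes. Its arrival time is

$$
\tau_j=\begin{cases}-\infty,&x_j=1,\\ T_j+1-\nu_j,&0<x_j<1,\\ +\infty,&x_j=0.\end{cases}
$$

Let $S(x)$ consist of the $m$ earliest features. In words, we rank the fractional features by votes and break ties in a shared random order.

**Algorithm 1.** Form the following candidates and return the one with the smallest $\Phi$.

1. For each $\ell\in[4s]$, solve $\mathrm{LP}((1+1/\ell)\delta)$. In each column, raise fractional entries until the sum equals the ceiling of its original value. Apply two-vote rounding to all columns with the same random numbers.

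2. Solve $\mathrm{LP}(3\delta)$, obtaining columns $x_k$, and pick a task $l$ uniformly.
   - By systematic sampling, draw a set $S_0$ with inclusion probabilities $x_l$ and $|S_0|\le s$.
   - Draw $U_j$ uniformly from $(0,x_{lj})$ if $j\in S_0$, and from $(x_{lj},1)$ otherwise. Put $\tilde S_k=\{j:U_j\le x_{kj}\}$.
   - Give task $k$ the set $S$ with $|S|\le s$ that minimizes $-\sum_{j\in S}w_{kj}+\delta|S\triangle\tilde S_k|$. This set is found by sorting.

The algorithm runs in polynomial time. Step 2 is needed only when the heterogeneity is small.

## 3 Computational Theory

### 3.1 A General Bound on the Optimality Gap

**Theorem 1.** *Let $x,x'\in[0,1]^p$ have integer sums, and let $d=\|x-x'\|_1$. Two-vote rounding satisfies*

$$
\sum_{j}|\mathbb P(j\in S(x))-x_j|\le4,\qquad
\mathbb E|S(x)\triangle S(x')|\le d+\sqrt{2d/\pi}+C(1+d^{1/4}).
$$

Neither bound depends on $p$ or on the sizes of the sets. Since Zbar is a sum of pairwise distances, we obtain the following guarantee.

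**Theorem 2.** *Let $\hat Z$ be the output of Algorithm 1. For every feasible $Z$, with $h=h(Z)$,*

$$
\mathbb E\,\Phi(\hat Z)\le\Phi(Z)+\delta K\min\left\{2h,\ \sqrt{h/\pi}+Ch^{1/4}\right\}. \tag{4}
$$

*Moreover, $0\le\min\Phi-\mathrm{LP}(\delta)\le\delta K(\sqrt{s/\pi}+Cs^{1/4})$.*

The comparison point $Z$ may be a global optimum or the true support, and the algorithm need not know $h$. The penalty at $Z$ is $\delta Kh$, so for large $h$ the gap is a vanishing fraction of the penalty alone. The next corollary allows $p\gg n_k$.

**Corollary 1.** *Suppose $(1-\rho)\|v\|_2^2\le\|\mathbb X_kv\|_2^2/n_k\le(1+\rho)\|v\|_2^2$ for all $k$ and all $2s$-sparse $v$. Write $\mathrm{obj}$ for the objective of (1). Given $\rho$ and a pilot estimate $\mathbb B^0$ with $s$-sparse columns, one call to Algorithm 1 yields $(\hat{\mathbb B},\hat Z)$ such that, for every $(\mathbb B,Z)$ feasible in (1),*

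$$
\mathbb E\,\mathrm{obj}(\hat{\mathbb B},\hat Z)\le\mathrm{obj}(\mathbb B,Z)+\delta K\left(\sqrt{h(Z)/\pi}+Ch(Z)^{1/4}\right)+2\rho\|\mathbb B-\mathbb B^0\|_F^2 .
$$

### 3.2 A Matching Lower Bound

**Theorem 3.** *Fix $\varepsilon>0$. The input is an instance of (2) and a number $\Gamma$.*

*(a) For every sufficiently large constant $h$, it is NP-hard to distinguish between the following cases:*

- *$\min\Phi=\Gamma$, and some minimizer has $h(Z)\le h$;*
- *$\min\Phi\ge\Gamma+(1-\varepsilon)\,\delta K\sqrt{h/\pi}$.*

*(b) It is NP-hard to distinguish $\min\Phi=\Gamma$ from $\min\Phi\ge\Gamma+\delta Ks^{1/2-\varepsilon}$.*

**Corollary 2.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm satisfies (4) with a gap $\delta K(c\sqrt h+o(\sqrt h))$ for a constant $c<1/\sqrt\pi$.*

Indeed, take $\varepsilon$ small and $h$ large in part (a). In the first case, Markov's inequality applied to $\Phi(\hat Z)-\Gamma\ge0$ shows that such an algorithm falls below the second threshold with constant probability. In the second case it never can.

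The best gap attainable in polynomial time is therefore $(1+o(1))\,\delta\sqrt{KH/\pi}$ as $H/K\to\infty$.

## 4 Statistical Theory

The preceding results are worst-case. We now show that the choice of algorithm also matters on random data.

**Model Setup.** The designs are orthonormal, $n_k=n$ and $\alpha=0$. We observe $\mathbf y_k=\mathbb X_k\beta_k^*+\epsilon_k$ with independent $\epsilon_k\sim\mathcal N(0,\sigma^2I)$. Each $\beta_k^*$ has exactly $s$ nonzero entries. The support matrix $Z^*$ is *regular* in the sense of Behdin et al.: every active feature is used by one task or by all tasks. Write

$$
(\beta^*_{kj})^2=r_{kj}\,\frac{2\sigma^2\log p}{n},\qquad \delta=\kappa\,\frac{2\sigma^2\log p}{n}.
$$

We fix $K$, $s$, $\kappa$ and the nonzero $r_{kj}$, and let $p\to\infty$.

**Theorem 4.** *The following hold with probability tending to one.*

*(a) If $1<\kappa<\sum_kr_{kj}$ for every active feature $j$, then $Z^*$ is the unique solution of both $\mathrm{LP}(\delta)$ and (2).*

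*(b) Start from zero and apply any sequence of the block coordinate descent and best-swap updates of Behdin et al. (Sections 5.1 and 5.2), each taken over all $p$ features. Allow any values of $\delta$ and any sparsity levels up to $4s$. Then no active feature with $\max_kr_{kj}<1$ is ever selected.*

Part (b) covers their warm starts and tuning paths. The threshold in part (a) cannot be lowered. Even if everything except the position of feature $j$ is known, finding it means locating a mean shift of $(2\log p\sum_kr_{kj})^{1/2}$ among about $p$ standard normals, which fails when $\sum_kr_{kj}<1$.

For a feature of equal strength $r$ in all tasks, the relaxation needs $r>1/K$, whereas the one-task updates need $r\ge1$. This is a factor of $K$ in sample size.

## 5 Discussion

Sharing supports under cardinality constraints is hard even when each regression is trivial, and its cost in optimality gap is exactly of square-root order in the heterogeneity. The constant $1/\sqrt\pi$ is sharp as $h\to\infty$. We have not determined the best gap at a fixed small $h$, and we have not treated the additional Bbar penalty on coefficient values. Theorem 1 is a pairwise statement, so it can also be used when tasks are linked by a general graph. We report no numerical experiments.

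## A Proofs of Main Results

We use the following consequence of the mean central limit theorem (Goldstein, 2010). If $Y_i$ are independent and centered, with $|Y_i|\le b$ and total variance $v$, then

$$
\left|\ \mathbb E\Big|\sum_iY_i\Big|-\sqrt{2v/\pi}\ \right|\le Cb. \tag{A.1}
$$

### A.1 Proof of Theorem 1

Primed symbols refer to $x'$. Let $m=\sum_jx_j$ and $V=\sum_jx_j(1-x_j)$. For $t\in[0,1]$ define

$$
A(t)=\{j:\tau_j\le t\},\qquad N(t)=|A(t)|-m .
$$

Let $\Theta_j(t)$ equal $\min(U_{j1},U_{j2})$ if $T_j\le t$, and $\max(U_{j1},U_{j2})$ otherwise. Then $j\in A(t)$ exactly when $\Theta_j(t)\le x_j$, and

$$
\mathbb P(j\in A(t))=x_j+(2t-1)x_j(1-x_j). \tag{A.2}
$$

In particular, $\Theta_j(1/2)$ is uniform. With $u=2t-1$, the indicator in (A.2) has variance
$$x_j(1-x_j)\,(1+u(1-x_j))(1-ux_j)\le2x_j(1-x_j).$$
Hence

$$
\mathbb EN(t)=(2t-1)V,\qquad \operatorname{Var}N(t)\le2V. \tag{A.3}
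$$

The sets $A(t)$ and $S(x)$ are nested, so $|A(t)\triangle S(x)|=|N(t)|$.

Let $t_i$ be the $i$th smallest arrival time, clipped to $[0,1]$, and set $t_0=0$. Put $t^*=t_m$.

**Lemma A.1.** *Suppose $V>0$. Then $\mathbb E|N(t^*)|\le1$, and $\mathbb P(|t^*-\frac12|>a)\le1/(a^2V)$ for $a>0$. Moreover, for every $x'$,*

$$
\sum_j|\mathbb P(j\in A'(t^*))-x'_j|\le3V'/V. \tag{A.4}
$$

*Proof.* Since $V>0$, we have $1\le m\le p-1$. Unless clipping occurs, $N(t^*)=0$. Thus $|N(t^*)|\le N(0)_++N(1)_-$. By (A.3) and the inequality $(y-V)_+\le y^2/(4V)$, each term has mean at most $1/2$.

If $t^*>\frac12+a$, then $N(\frac12+a)<0$. If $t^*<\frac12-a$, then $N(\frac12-a)\ge0$. Chebyshev's inequality and (A.3) give the tail bound.

Let $\nu$ be the number of features with exactly one vote. It is a sum of independent indicators with mean $2V$, so

$$
\mathbb E\frac1{\nu+1}=\int_0^1\mathbb Eu^{\nu}\,du\le\int_0^1e^{-2V(1-u)}du\le\frac1{2V}.
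$$

Given the votes, $t_{m+1}-t_{m-1}$ is a sum of at most two specified spacings of $\nu$ uniform points. Each spacing has mean $1/(\nu+1)$. Therefore the interval $I=[2\mathbb Et_{m-1}-1,\ 2\mathbb Et_{m+1}-1]$ has length at most $2/V$.

Fix $j$. Let $t^-$ and $t^+$ be the clipped $(m-1)$th and $m$th arrival times for $x$ after deleting feature $j$. They are independent of $(U_{j1},U_{j2},T_j)$, and

$$
t_{m-1}\le t^-\le t^*\le t^+\le t_{m+1}.
$$

Since $A'(t)$ increases with $t$, applying (A.2) at $t^\pm$ gives

$$
\mathbb P(j\in A'(t^*))-x'_j\in x'_j(1-x'_j)\,I. \tag{A.5}
$$

Taking $x'=x$ and summing over $j$ shows that $\mathbb EN(t^*)\in VI$. So $I$ meets $[-1/V,1/V]$, and hence lies in $[-3/V,3/V]$. Now (A.5) implies (A.4). ∎

*Proof of Theorem 1.* If $V=0$, then $S(x)=x$. Otherwise the first claim follows from (A.4) with $x'=x$ and from $\mathbb E|N(t^*)|\le1$.

For the second claim, assume by symmetry that $V'\le V$. The case $V=0$ is trivial, so let $V>0$. The sets $A(t^*)$ and $A'(t^*)$ use the same thresholds, so their $j$th indicators are ordered in the same way as $x_j$ and $x'_j$. By (A.4),

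$$
\mathbb E|A(t^*)\triangle A'(t^*)|=\sum_j|\mathbb P(j\in A(t^*))-\mathbb P(j\in A'(t^*))|\le d+6 .
$$

Put $\eta=V'/V\le1$ and $R(t)=N'(t)-\eta N(t)$. By (A.3), $\mathbb ER(t)=0$ for every $t$. The triangle inequality gives

$$
\mathbb E|S(x)\triangle S(x')|\le d+6+\mathbb E|N(t^*)|+\mathbb E|N'(t^*)|\le d+8+\mathbb E|R(t^*)|. \tag{A.6}
$$

Let $c=\operatorname{Cov}(N(\frac12),N'(\frac12))$, which is nonnegative. The variance of $R(\frac12)$ is

$$
v=V'+\eta^2V-2\eta c=\eta(V+V'-2c).
$$

The last bracket equals $\operatorname{Var}(N(\frac12)-N'(\frac12))\le d$. Thus $v\le\min(d,2V)$, and (A.1) gives

$$
\mathbb E|R(\tfrac12)|\le\sqrt{2d/\pi}+C. \tag{A.7}
$$

It remains to compare $R(t^*)$ with $R(\frac12)$. Define $g_j(u)=\mathbb 1(u\le x'_j)-\eta\mathbb 1(u\le x_j)$ and
$$D_j=g_j(\min(U_{j1},U_{j2}))-g_j(\max(U_{j1},U_{j2})).$$
Then $\sum_j\mathbb ED_j^2=2v$, the variable $D_j$ is independent of $T_j$, and

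$$
R(t)-R(\tfrac12)=\sum_jD_j\{\mathbb 1(T_j\le t)-\mathbb 1(T_j\le\tfrac12)\}.
$$

Let $G(a)$ be the supremum of the absolute value of this sum over $t\in[0,1]$ with $|t-\frac12|\le a$. The summands are independent and their sum is centered. By symmetrization, inserting independent random signs costs a factor of at most $2$ in $L^2$. Given all $D_j$ and $T_j$, the signed partial sums on each side of $\frac12$ form a martingale. Doob's inequality yields

$$
\mathbb EG(a)^2\le4\cdot4\sum_j\mathbb E\left[D_j^2\,\mathbb 1(|T_j-\tfrac12|\le a)\right]\le64av .
$$

Set $a_i=2^iV^{-1/2}$, and split according to which interval $(a_i,a_{i+1}]$ contains $|t^*-\frac12|$. Cauchy–Schwarz and Lemma A.1 give

$$
\mathbb E|R(t^*)-R(\tfrac12)|\le8\sqrt{a_0v}+\sum_{i\ge0}8\sqrt{a_{i+1}v}\;2^{-i}\le C\sqrt v\,V^{-1/4}\le Cd^{1/4}.
$$

Combining this with (A.6) and (A.7) completes the proof. ∎

### A.2 Proof of Theorem 2

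**Step 1 of the algorithm.** Let $\Xi^0$ solve $\mathrm{LP}(\delta')$, where $\delta\le\delta'\le2\delta$. Within a column, the weights of any two fractional entries differ by at most $2\delta'$. Otherwise, moving a little mass to the heavier entry would improve the objective, because $H_1$ is $1$-Lipschitz.

Let $\Xi$, with columns $x_k$, be the matrix after raising fractional entries. Raising is possible because the number of positive entries in a column is at least the ceiling of its sum. It keeps $\Xi$ in $\mathcal P$, does not decrease the weight, and increases $H_1$ by at most $K$. With $g=H_1(\Xi)/K\le s$, we get

$$
-\langle W,\Xi\rangle+\delta'Kg\le\mathrm{LP}(\delta')+2\delta K .
$$

Let $\check Z$ be the rounded matrix. In each column, the errors $\mathbb E\check z_{kj}-x_{kj}$ are supported on fractional entries, sum to zero, and have $\ell_1$ norm at most $4$. Hence $\mathbb E\langle W,\check Z\rangle\ge\langle W,\Xi\rangle-8\delta K$.

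The mean of $\|x_k-x_l\|_1$ over all $K^2$ ordered pairs is $2g$. Theorem 1 and Jensen's inequality give

$$
\mathbb EH(\check Z)\le Kg+\frac K2\left\{\sqrt{4g/\pi}+C(1+g^{1/4})\right\}.
$$

Combining these bounds,

$$
\mathbb E\Phi(\check Z)\le\mathrm{LP}(\delta')-(\delta'-\delta)Kg+\delta K\left\{\sqrt{g/\pi}+C(1+g^{1/4})\right\}. \tag{A.8}
$$

Taking $\delta'=\delta$ proves the last claim of the theorem.

Now suppose $h=h(Z)\ge1$. Take $\ell=\lceil2\sqrt{\pi h}\rceil\le4s$ and $\delta'=(1+1/\ell)\delta$. Then $\mathrm{LP}(\delta')\le\Phi(Z)+\delta Kh/\ell$.

If $g\le\ell^2$, we use $\sqrt{g/\pi}-g/\ell\le\ell/(4\pi)$ and $g^{1/4}\le\sqrt\ell$. If $g>\ell^2$, then $\sqrt{g/\pi}-g/\ell\le-(1-\pi^{-1/2})\sqrt g$, which absorbs $Cg^{1/4}$ up to a constant. In both cases (A.8) gives

$$
\frac{\mathbb E\Phi(\check Z)-\Phi(Z)}{\delta K}\le\frac h\ell+\frac\ell{4\pi}+C\sqrt\ell\le\sqrt{h/\pi}+Ch^{1/4}.
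$$

**Step 2 of the algorithm.** Let $\Xi$ solve $\mathrm{LP}(3\delta)$. Each $U_j$ is uniform, so (3) gives $\mathbb E\Phi(\tilde Z)=-\langle W,\Xi\rangle+\delta H_1(\Xi)$.

Let $e_k=\mathbb E(|\tilde S_k|-s)_+$. Since $\mathbb E|\tilde S_k|\le s$, we have $e_k\le\mathbb E(s-|\tilde S_k|)_+$. Consider the following repair, which does nothing if $e_k=0$.

- If $|\tilde S_k|>s$, delete the lightest features until $s$ remain.
- If $|\tilde S_k|<s$, then with probability $e_k/\mathbb E(s-|\tilde S_k|)_+$ add the heaviest missing features until there are $s$.

Deleted features weigh at most the $s$th largest weight of task $k$, and added features weigh at least that much. The expected number of each is $e_k$. So this repair loses no weight in expectation and makes $2e_k$ changes on average.

The algorithm minimizes lost weight plus $\delta$ times the number of changes. As $H_1$ is $1$-Lipschitz, its repair increases $\mathbb E\Phi$ by at most $2\delta\sum_ke_k$. Since $|S_0|\le s$,

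$$
\sum_ke_k\le\sum_k\mathbb E|\tilde S_k\setminus S_0|=\frac1K\sum_{k,l,j}(x_{kj}-x_{lj})_+=H_1(\Xi).
$$

This candidate therefore has expected objective at most $\mathrm{LP}(3\delta)\le\Phi(Z)+2\delta Kh$. Finally, $2h\le2h^{1/4}$ when $h<1$, so (4) holds for all $h$. ∎

### A.3 Proof of Corollary 1

Let $f(\mathbb B)$ be the sum of the first two terms of (1), and put

$$
q(\mathbb B)=f(\mathbb B^0)+\langle\nabla f(\mathbb B^0),\mathbb B-\mathbb B^0\rangle+(1+\rho+\alpha)\|\mathbb B-\mathbb B^0\|_F^2 .
$$

On matrices with $s$-sparse columns, $f\le q\le f+2\rho\|\mathbb B-\mathbb B^0\|_F^2$. The minimum of $q$ over matrices supported on $Z$ is a constant minus $\langle W,Z\rangle$, for some $W\ge0$. Apply Theorem 2 to this $W$, and let $\hat{\mathbb B}$ minimize $q$ on $\hat Z$. ∎

### A.4 Proof of Theorem 3

A *test* is a pair $(M,F)$ of disjoint sets, called mandatory and forbidden. For a set $J$, define

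$$
a(J)=|M\setminus J|,\qquad b(J)=|F\cap J|,\qquad \xi(J)=a(J)-b(J).
$$

Forcing $J$ to obey the test takes $a+b$ changes and alters its size by $\xi$. The first lemma turns tests into tasks.

**Lemma A.2.** *Let $(M_k,F_k)$, $k\in[K]$, be tests on $[p]$ with $|M_k|\le s\le p-|F_k|$. Suppose each feature occurs in at most $\epsilon K$ tests, where $\epsilon<1$. One can compute $W\ge0$ and $\Gamma$ in polynomial time so that the following hold for $\delta=1$, with $k,l$ independent and uniform.*

*(i) If $|J|=s$ and $\xi_k(J)=0$ for all $k$, then some feasible $Z$ has $\Phi(Z)=\Gamma$ and $h(Z)\le\mathbb E_k[a_k(J)+b_k(J)]$.*

*(ii) $\displaystyle\min\Phi\ge\Gamma+\frac{1-\epsilon}{1+\epsilon}\cdot\frac K2\,\min_{J\subseteq[p]}\mathbb E_{k,l}|\xi_k(J)-\xi_l(J)|$.*

*Proof.* Call $j$ *free* for $k$ if $j\notin M_k\cup F_k$. Let $q_j^+$ and $q_j^-$ be the fractions of tasks for which $j$ is mandatory and forbidden, respectively. Set

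$$
w_{kj}=q_j^--q_j^++\begin{cases}11,&j\in M_k,\\6,&j\text{ free for }k,\\1,&j\in F_k.\end{cases}
$$

Call $Z$ *conforming* if each support has size $s$, contains $M_k$ and avoids $F_k$. Every minimizer is conforming. A support of size below $s$ can gain weight at least $5$ by one addition. A nonconforming support of size $s$ can gain at least $3$ by one swap. These moves increase $H$ by at most $1$ and $2$, respectively.

For conforming $Z$, put $f_j^+=\bar z_j-q_j^+$ and $f_j^-=1-q_j^--\bar z_j$. These are the fractions of tasks for which $j$ is free and selected, and free and unselected. We have $H(Z)=K\sum_j\bar z_j(1-\bar z_j)$ and

$$
\bar z_j(1-\bar z_j)=f_j^+f_j^-+(q_j^--q_j^+)\bar z_j+q_j^+(1-q_j^-).
$$

The linear term cancels against the weights, leaving

$$
\Phi(Z)=\Gamma+K\sum_jf_j^+f_j^-,\qquad \Gamma=K\sum_jq_j^+(1-q_j^-)-\sum_k(6s+5|M_k|). \tag{A.9}
$$

For (i), give task $k$ the support $(J\cup M_k)\setminus F_k$. This is conforming, and every $f_j^+f_j^-$ vanishes. Also $H(Z)\le\sum_k\|z_k-\mathbb 1_J\|_2^2=\sum_k(a_k+b_k)$.

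For (ii), let $Z$ be a minimizer and put $J=\{j:f_j^+\ge f_j^-\}$. Let $e_{kj}=z_{kj}-\mathbb 1_J(j)$ if $j$ is free for $k$, and $e_{kj}=0$ otherwise. Then

$$
\sum_je_{kj}=s-|J|-\xi_k(J).
$$

For fixed $j$, the variable $e_{kj}$ has only one possible nonzero value, taken with probability $f_j=\min(f_j^+,f_j^-)$. Therefore

$$
\mathbb E_{k,l}|\xi_k(J)-\xi_l(J)|\le\sum_j\mathbb E_{k,l}|e_{kj}-e_{lj}|=2\sum_jf_j(1-f_j).
$$

Now $1-f_j\le\max(f_j^+,f_j^-)+\epsilon$, and this maximum is at least $(1-\epsilon)/2$. Hence $f_j(1-f_j)\le\frac{1+\epsilon}{1-\epsilon}f_j^+f_j^-$, and (A.9) gives (ii). ∎

We next recall Label Cover. An instance is a biregular bipartite graph $(\mathcal U,\mathcal V,E)$ with alphabets $\Sigma_1,\Sigma_2$ and a map $\phi_{uv}:\Sigma_1\to\Sigma_2$ on each edge. A labeling satisfies $uv$ if $\phi_{uv}$ sends the label of $u$ to that of $v$. For every $\gamma>0$ there are constant alphabets for which it is NP-hard to distinguish fully satisfiable instances from those where every labeling satisfies at most a fraction $\gamma$ of the edges (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

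**Lemma A.3.** *For each rational $\epsilon\in(0,1/10]$ there are constants $B$ and $\mu\in(0,1]$ with the following property. The input is a ground set $\Omega$, an integer $s_0\in[B,|\Omega|-B]$, and a list of tests with $|M|,|F|\le B$. At most a fraction $\epsilon$ of the tests are nonempty. With averages taken over the list, it is NP-hard to distinguish:*

- *(yes) some $J$ of size $s_0$ has $\xi(J)=0$ for every test, and $\mathbb E[a(J)+b(J)]\le\mu$;*
- *(no) every $J\subseteq\Omega$ has $\operatorname{Var}\xi(J)\ge(1-5\epsilon)\mu$.*

*Proof.* Let $Q=\lceil2/\epsilon^3\rceil$, and choose $\gamma$ with $(32/\epsilon)^{3/4}\gamma^{1/4}\le\epsilon$. Take a Label Cover instance with this $\gamma$, and put $B=Q\max(|\Sigma_1|,|\Sigma_2|)$. By taking disjoint copies, assume each side has at least $2B$ vertices.

Let $\Omega=(\mathcal U\times\Sigma_1)\cup(\mathcal V\times\Sigma_2)$ and $s_0=|\mathcal U|(|\Sigma_1|-1)+|\mathcal V|$. A set $J\subseteq\Omega$ defines lists of labels

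$$
\mathcal L_u=\{i:(u,i)\notin J\}\quad(u\in\mathcal U),\qquad \mathcal L_v=\{i:(v,i)\in J\}\quad(v\in\mathcal V).
$$

Distinguish a label $1$ in each alphabet, and form the following weighted tests.

1. For each edge $uv$ and each $i\in\Sigma_2$, take $M=\{u\}\times\phi_{uv}^{-1}(i)$ and $F=\{(v,i)\}$, with weight $1/|E|$.
2. For each $Q$-subset $I\subseteq\mathcal U$, take $F=I\times\{1\}$ and $M=(I\times\Sigma_1)\setminus F$. Here $\xi=\sum_{u\in I}(|\mathcal L_u|-1)$. These tests share total weight $\epsilon/Q$ equally.
3. For each $Q$-subset $I\subseteq\mathcal V$, take $M=I\times\{1\}$ and $F=(I\times\Sigma_2)\setminus M$. Here $\xi=-\sum_{v\in I}(|\mathcal L_v|-1)$. These tests also share total weight $\epsilon/Q$ equally.

*Yes case.* Choose $J$ so that the lists are the singletons of a satisfying labeling. Then $|J|=s_0$ and every $\xi$ vanishes. The first family contributes $2$ to the weighted sum of $a+b$. In the other families $a=b\le Q$. So the weighted sum is at most $2+4\epsilon$.

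*No case.* We show that the weighted sum of $\xi^2$ is at least $2-3\epsilon$ for every $J$. We may assume it is below $2$.

On either side of the graph, let the list sizes have mean $1+\theta$ and variance $\varsigma^2$. That side has at least $2Q$ vertices, so the variance formula for sampling without replacement gives

$$
\frac\epsilon Q\left(\frac{Q\varsigma^2}2+Q^2\theta^2\right)<2 .
$$

Thus $\varsigma^2\le4/\epsilon$ and $|\theta|\le\epsilon$. For a uniform edge, $Y=|\mathcal L_u|+|\mathcal L_v|$ therefore satisfies $\mathbb EY\ge2-2\epsilon$ and $\mathbb EY^2\le32/\epsilon$.

Let $\mathcal A$ be the event that $\phi_{uv}(\mathcal L_u)$ meets $\mathcal L_v$. Choosing labels uniformly from the nonempty lists satisfies such an edge with probability at least $Y^{-2}$. Hence $\mathbb E[Y^{-2};\mathcal A]\le\gamma$. By Hölder's inequality,

$$
\mathbb E[Y;\mathcal A]\le(\mathbb EY^2)^{3/4}\,(\mathbb E[Y^{-2};\mathcal A])^{1/4}\le\epsilon .
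$$

Outside $\mathcal A$, each test on the edge has $ab=0$, so the values of $\xi^2$ on that edge sum to at least $Y$. The first family thus contributes at least $2-3\epsilon$, as claimed.

Finally, add an empty test to bring the total weight to $\Lambda=(|\Sigma_2|+2)/\epsilon$, and normalize. The weights have a common denominator of polynomial size, so duplication gives an unweighted list. Put $\mu=(2+4\epsilon)/\Lambda$. In the no case, $\mathbb E\xi^2\ge(1-4\epsilon)\mu$. Since $\mathbb P(\xi\ne0)\le\epsilon$, Cauchy–Schwarz gives $(\mathbb E\xi)^2\le\epsilon\,\mathbb E\xi^2$, and the variance bound follows. ∎

*Proof of Theorem 3(a).* Let $\mathcal T$ be the list from Lemma A.3, and put $L=\lfloor h/\mu\rfloor$. The features are $L$ disjoint copies of $\Omega$, and $s=Ls_0$. Create one task for each tuple in $\mathcal T^L$. Its test applies the $i$th entry of the tuple to the $i$th copy of $\Omega$. As $L$ is constant, the instance has polynomial size. It meets the hypotheses of Lemma A.2.

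In the yes case, use the good set in every copy. Lemma A.2 gives $\min\Phi=\Gamma$, attained with $h(Z)\le L\mu\le h$.

In the no case, fix any $J$. The difference $\xi_k(J)-\xi_l(J)$ is a sum of $L$ independent centered variables, one per copy. Each is bounded by $2B$ and has variance at least $2(1-5\epsilon)\mu$. By (A.1) and Lemma A.2,

$$
\frac{\min\Phi-\Gamma}{K}\ge\frac{1-\epsilon}{1+\epsilon}\left(\sqrt{\frac{(1-5\epsilon)(h-1)}\pi}-CB\right).
$$

Choose $\epsilon$ small in terms of $\varepsilon$, and then $h$ large. ∎

*Proof of Theorem 3(b).* Take $\epsilon=1/10$. Pad $\mathcal T$ with empty tests until its size is a power of two, which at most halves the variances. Let $L=|\Omega|^c$ for a large constant $c$. Index the tasks by a 4-wise independent sample space in $\mathcal T^L$ with uniform marginals. Polynomials of degree at most three over a binary field provide one of polynomial size.

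The yes case is unchanged. In the no case, $Y=\xi_k(J)-\xi_l(J)$ has variance $v\ge L\mu/2$ and fourth moment at most $3v^2+4B^2v$. Hence

$$
\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge c'\sqrt L
$$

for a constant $c'>0$. Since $s\le L^{1+1/c}$, Lemma A.2 gives the claim for large $c$. ∎

### A.5 Proof of Theorem 4

Measure $W$ and $\delta$ in units of $2\sigma^2\log p/n$, so that $\delta=\kappa$. On the finitely many active features, $w_{kj}\to r_{kj}$ in probability. On an inactive feature, $\sum_kw_{kj}$ has the law of $\chi_K^2/(2\log p)$, so the maximum of these sums is at most $1+o_{\mathbb P}(1)$.

**(a)** Choose $\gamma>0$ smaller than every positive $r_{kj}$, and such that $\sum_kr_{kj}>\kappa+K\gamma$ for every active $j$. Put $\theta=\gamma+\kappa/K$. For a set $I\subseteq[K]$ of size $m$, define

$$
G_j(I)=\sum_{k\in I}(w_{kj}-\theta)-\kappa m(1-m/K).
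$$

Then $G_j(\emptyset)=0$, and for $m\ge1$,

$$
G_j(I)=\sum_{k\in I}(w_{kj}-\gamma)-\kappa-\kappa(m-1)(1-m/K).
$$

The last term is nonpositive, and it vanishes when $m\in\{1,K\}$. By regularity and the limits above, with probability tending to one every $G_j$ is uniquely maximized by $I_j^*=\{k:z^*_{kj}=1\}$. For any $Z\in\mathcal P$, identity (3) then gives

$$
\langle W,Z\rangle-\kappa H_1(Z)=\sum_j\mathbb E_UG_j(\{k:U_j\le z_{kj}\})+\theta\sum_{k,j}z_{kj}\le\sum_jG_j(I_j^*)+\theta Ks .
$$

Equality holds exactly when $Z=Z^*$.

**(b)** Let $J$ be the union over tasks of the $4s+1$ heaviest features of each task. Ties have probability zero. We show by induction that every iterate is supported in $J$.

With an orthonormal design, the block update for task $k$ keeps at most $4s$ of the largest scores $w_{kj}+\delta(2\bar z_j-1)$. A feature outside $J$ has $\bar z_j=0$, so at least $4s+1$ features have a higher score.

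For a swap, one of the $4s+1$ heaviest features of the task lies outside its current support. Adding a feature used by $m$ other tasks changes $H$ by $1-(2m+1)/K$, which is largest at $m=0$. So that heavy feature is a strictly better addition than any feature outside $J$. This completes the induction.

In each task, the $(4s+1)$th largest inactive weight tends to $1$ in probability. An active feature with $\max_kr_{kj}<1$ therefore lies outside $J$ with probability tending to one. ∎
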